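# Chaotic learning in 2 × 2 games with dominant strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaos in learning is usually attributed to a cycle of best responses. But which rankings of the payoffs actually rule it out? We answer this question for deterministic Experience-Weighted Attraction (EWA) learning in 2 × 2 games, with any memory loss strictly between 0 and 1. We call chaos *observable* if a set of initial conditions of positive area has a positive Lyapunov exponent. Of the 78 strict ordinal games, exactly 58 contain payoff matrices with observable chaos, and in each of them these matrices have positive measure. Forty-nine of the 58 are dominance-solvable, and one is the Prisoner's Dilemma.

We also describe learning in an explicit family of Prisoner's Dilemmas with very unequal stakes. When the stakes are large, no fully mixed initial condition other than the fixed point leads to convergence, and one player cooperates in recurrent bursts. For an initial condition with a density, the heights of any fixed number of bursts after the first become independent as the stakes grow, with an explicit law.

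**Key Words:** EWA Learning, Dominance, Prisoner's Dilemma, Ordinal Games, Strange Attractors.

**JEL Class.:** C62, C73, D83.

## 1 Introduction

Can two players who each have a strictly dominant strategy keep changing their behaviour forever, and do so chaotically? There seems to be nothing for them to chase, since the same move is best whatever the opponent does.

Pangallo, Sanders, Galla and Farmer (2017) classify EWA learning in 2 × 2 games by means of orderings of the payoffs. They observe chaos numerically in discoordination games, where best responses form a cycle, and they associate dominance-solvable games with a stable fixed point. They also mention the finer division into 78 ordinal games due to Rapoport et al. (1976). We ask which of these 78 games can be chaotic.

Table 1 gives the answer for deterministic learning with memory loss $0<\alpha<1$. The deciding quantity is the sign of the coordination parameter $AC$ of Pangallo et al. An ordinal game excludes observable chaos exactly when its ordering forces $AC>0$. In all other ordinal games, including most of the dominance-solvable ones, some payoff matrices have strange attractors.

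| Type of game | Ordinal games | Admitting observable chaos |
|---|---|---|
| Both players have a dominant strategy | 21 | 19 |
| Exactly one player has a dominant strategy | 36 | 30 |
| Discoordination | 9 | 9 |
| Coordination or anticoordination | 12 | 0 |
| Total | 78 | 58 |

*Table 1: Ordinal games that contain a payoff matrix with observable chaos, for any fixed $0<\alpha<1$ and intensity of choice $\beta>0$.*

The reason is that a logit player responds to the size of a payoff advantage, and not only to its sign. Take a Prisoner's Dilemma in which Row gains most from defecting against a defector, while Column gains most from defecting against a cooperator. While Row defects, Column's advantage from defection is modest, and his probability of cooperating drifts upwards. This makes Row slightly more cooperative. If Column's stakes are high, that small change gives him a very large incentive to defect, which he then gradually forgets. The height of the next burst of cooperation depends sensitively on the height of the last one. We show that, in the limit of large stakes, successive heights become independent.

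Our examples have very unequal stakes, and we make no claim that they are typical. When both players have dominant strategies, we show that unequal stakes are necessary.

**Related literature.** Nachbar (1990) and Milgrom and Roberts (1991) prove convergence in dominance-solvable games for dynamics that eliminate dominated strategies. Logit learning with memory loss does not eliminate them. For its continuous-time version in 2 × 2 games, Kianercy and Galstyan (2012) find convergence to rest points, of which there may be several even when the Nash equilibrium is unique. Hofbauer and Sandholm (2011) show that dominated strategies can survive under many evolutionary dynamics, using larger games with cycling among the other strategies. Pangallo, Heinrich and Farmer (2019) relate non-convergence in random games to best-reply cycles.

The closest rigorous results on chaos concern one-dimensional maps. Palaiopanos et al. (2017) prove Li–Yorke chaos for multiplicative weights in a congestion game, and Bielawski et al. (2022) prove it for EWA with memory loss. In the two-player model, these maps describe the invariant diagonal of a symmetric anticoordination game, a set of zero area. Cheung and Piliouras (2019) and Cheung and Tao (2020) prove volume expansion in the space of cumulative payoffs for learning without memory loss. We are not aware of an earlier proof of observable chaos for EWA in a dominance-solvable game, or of a classification like Table 1.

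Several tools are borrowed. The strange attractors come from the theory of Benedicks and Carleson (1991), in the form proved by Berger (2019). Rescaling a folded return map to the quadratic family is standard (Mora and Viana, 1993), as is producing chaos by a kick followed by a long relaxation (Wang and Young, 2002). The case $AC\ge0$ reflects the known regularity of typical orbits in monotone systems (Poláčik and Tereščák, 1992). The limit law uses Poincaré's method of arbitrary functions (Engel, 1992).

**Organization of the paper.** Section 2 describes the ordinal games and Section 3 the learning model. Section 4 gives the classification, Section 5 treats the Prisoner's Dilemma, and Section 6 concludes. The proofs are in the appendices.

## 2 Ordinal classes of 2 × 2 games

Let $\Pi^R_{ij}$ and $\Pi^C_{ij}$ be the payoffs of Row and Column when Row plays $i$ and Column plays $j$. The *gains* from strategy 1 over strategy 2 are

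$$r_j=\Pi^R_{1j}-\Pi^R_{2j},\qquad c_i=\Pi^C_{i1}-\Pi^C_{i2}.$$

The parameters of Pangallo et al. (2017) are

$$A=\frac{r_1-r_2}{4},\quad B=\frac{r_1+r_2}{4},\quad C=\frac{c_1-c_2}{4},\quad D=\frac{c_1+c_2}{4}.$$

A strict ranking of each player's four payoffs defines an open cone of matrices in $\mathbb R^8$. An *ordinal game* is such a cone, up to relabelling the strategies and exchanging the players. It *forces positive coordination* if $AC>0$ throughout the cone.

**Proposition 1.** *(i) Exactly 20 ordinal games force positive coordination: all 12 coordination and anticoordination games, 6 of the 36 games in which exactly one player has a dominant strategy, and 2 of the 21 in which both do. The Prisoner's Dilemma is not among them.*

*(ii) Each of the other 58 can be labelled so that the following holds. Every vector of gains with*

$$r_1>|r_2|,\qquad c_2>|c_1|,\tag{1}$$

*and with the signs of $r_2$ and $c_1$ prescribed by the ranking, is realized by a matrix in the cone.*

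The proof is in Appendix A.

## 3 The learning model

### 3.1 Deterministic EWA and observable chaos

We use the deterministic form of EWA (Camerer and Ho, 1999) given in Eq. (8) of Pangallo et al. (2017). Fix the memory loss $0<\alpha<1$ and the intensity of choice $\beta>0$, and write

$$\lambda=1-\alpha,\qquad \ell=\log(1/\lambda),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$

Row and Column play strategy 1 with probabilities $\sigma(X)$ and $\sigma(Y)$, so states $(X,Y)\in\mathbb R^2$ are fully mixed profiles. One learning step is the map $F$ given by

$$\begin{aligned}X'&=\lambda X+\beta\big[r_2+(r_1-r_2)\sigma(Y)\big],\\ Y'&=\lambda Y+\beta\big[c_1+(c_2-c_1)\sigma(-X)\big].\end{aligned}\tag{2}$$

Here $X$ and $Y$ are twice the transformed coordinates of that paper, and its parameter $\kappa$ is absorbed into $\beta$. The Jacobian is

$$DF=\begin{pmatrix}\lambda&4\beta A\sigma'(Y)\\4\beta C\sigma'(X)&\lambda\end{pmatrix}.\tag{3}$$

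Since $F(z)-\lambda z$ is bounded, $F$ is proper and maps every large disc centred at the origin into its interior. If $AC<0$ then $\det DF>0$, so $F$ is a diffeomorphism of the plane.

The largest Lyapunov exponent at $z$ is

$$\chi(z)=\limsup_{n\to\infty}\frac1n\log\|DF^n(z)\|.$$

Learning is *observably chaotic* if $\{\chi>0\}$ has positive area.

### 3.2 A family of games with unequal stakes

Fix parameters

$$\rho>-\tfrac12,\qquad \tau\in\mathbb R,\qquad k>0,\qquad\text{with } 1+\rho>\sigma(-\tau/\alpha).\tag{4}$$

Define

$$g(y)=\sigma(-y-\tau/\alpha),\qquad W(y)=\sum_{i\ge1}\lambda^{i-1}g(\lambda^{-i}y),\qquad \theta=W(1),\qquad M=\frac{1+\rho}{\alpha}.$$

For $y>0$ we have $W'(y)<0$ and $0<W(y)<g(0)/\alpha<M$, and

$$W(\lambda y)=\lambda W(y)+g(y).\tag{5}$$

For a large number $L$, let $G_L$ be any game with gains

$$\beta r_1=(1+\rho)L,\quad \beta r_2=\rho L,\quad \beta c_1=\tau,\quad \beta c_2=\tau+K,\qquad K=\frac kL e^{L(M-\theta)}.\tag{6}$$

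These satisfy (1). Row has a strictly dominant strategy when $\rho>0$, and Column has one when $\tau>0$.

In the coordinates $w=M-X/L$ and $y=Y-\tau/\alpha$, the map (2) is exactly

$$w'=\lambda w+g(y),\qquad y'=\lambda y+J(w),\qquad J(w)=\frac kL\,\frac{e^{L(w-\theta)}}{1+e^{L(w-M)}}.\tag{7}$$

Here $g(y)$ is Column's probability of playing strategy 2, and $w$ is Row's discounted memory of it. The kick $J(w)$ is tiny for $w<\theta$ and huge for $w>\theta$. Between kicks, $y$ decays geometrically and the orbit follows the curve $w=W(y)$. The next kick comes when $y$ falls below 1.

## 4 Taxonomy of observable chaos

### 4.1 The classification

The following proposition is the main result.

**Proposition 2.** *Fix $0<\alpha<1$ and $\beta>0$.*

*(i) If $AC\ge0$, then $\chi\le0$ almost everywhere.*

*(ii) In every ordinal game that does not force positive coordination, the payoff matrices for which learning is observably chaotic have positive Lebesgue measure.*

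*Hence exactly 58 of the 78 ordinal games admit observable chaos, as listed in Table 1.*

The proof is in Appendix A. Part (ii) rests on the next result.

### 4.2 Strange attractors

By a *strange attractor* we mean the support of an ergodic SRB measure with one positive and one negative Lyapunov exponent. An SRB measure is an invariant probability measure whose conditional measures on unstable manifolds are absolutely continuous.

**Proposition 3.** *Fix $0<\alpha<1$ and parameters satisfying (4). For every $L_0$ there is a set of values $L\ge L_0$ of positive measure for which learning in $G_L$ has a strange attractor and is observably chaotic.*

The proof is in Appendices B and C. It follows orbits that pass very close to the threshold $y=1$. There the geometric decay of $y$ competes with the onset of the kick, and this folds the return map.

On these attractors, Column's probability of playing strategy 2 swings between nearly 0 and nearly $g(\lambda)$. The chaotic variation from one swing to the next is small, however. The next section shows that the same family is also unpredictable on a large scale.

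## 5 The Prisoner's Dilemma

### 5.1 Bursts of cooperation

Take $\rho,\tau,k>0$, so that (4) holds, and call strategy 1 "defect". The gains (6) are realized by the Prisoner's Dilemma

$$\begin{pmatrix} r_1,\ c_1 & r_1+2r_2,\ 0\\ 0,\ c_1+2c_2 & r_1+r_2,\ c_1+c_2\end{pmatrix}.$$

From time 1 on, Row cooperates with probability at most $e^{|X_0|-\rho L}$. Column cooperates with probability $p_t=g(y_t)$.

Call $t\ge1$ a *peak* if $p_{t-1}<p_t\ge p_{t+1}$. Let $P_j$ be the value of $p_t$ at the $j$th peak, and let $N_j$ be the time from that peak to the next. Set these to 0 if the peaks do not exist. Finally, let

$$h(s)=W(\lambda^{1+s})-\theta,\qquad 0\le s\le1.$$

This function is positive and has positive derivative.

**Proposition 4.** *Fix $0<\alpha<1$ and $\rho,\tau,k>0$.*

*(i) For all large $L$, the map $F$ has a unique fixed point. It is repelling, and no other orbit converges.*

*(ii) Let $(X_0,Y_0)$ have any probability density that does not depend on $L$. For each fixed $m$, as $L\to\infty$,*

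$$\Big(P_j,\ \frac{N_j}{L}\Big)_{j=2}^m\ \longrightarrow\ \Big(g(\lambda^{U_j}),\ \frac{h(U_j)}{\ell}\Big)_{j=2}^m$$

*in distribution, where the $U_j$ are independent and uniform on $[0,1]$.*

*(iii) Fix finitely many closed intervals of positive length inside $(g(1),g(\lambda))$. For all large $L$ and every infinite sequence $I_1,I_2,\dots$ chosen from them, some orbit has $P_j\in I_j$ for all $j$.*

The proof is in Appendix D. For example, with $\alpha=0.7$ and small $\tau$, the limiting peaks range from about 0.27 to about 0.43. In the limit, a peak determines the rescaled waiting time to the next one but gives no information about its height. Unlike Proposition 3, this result needs no selection of the parameter $L$.

### 5.2 When dominance does imply convergence

If both players have strictly dominant strategies and $AC<0$, we may label the game so that $r_1>r_2>0$ and $c_2>c_1>0$. In particular $B>A>0$.

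**Proposition 5.** *In such a game, with $0<\alpha<1$, every orbit converges to a unique fixed point provided that*

$$4\,(\beta/\alpha)^2\,|AC|\,e^{-2\beta B/\alpha}<1.\tag{8}$$

*This holds for all sufficiently small and all sufficiently large $\beta$. If $|C|\le (e^2/4)A$, it holds for every $\beta$.*

The proof is in Appendix E. The last case includes the dominance-solvable antisymmetric games simulated by Pangallo et al. (2017), which explains why no instability appears there. Condition (8) also shows that, with two dominant strategies, the exponential growth of $K$ with $L$ in (6) cannot be avoided.

The dynamics depends on $\beta$ and the payoffs only through their product. So Propositions 2 and 5 and Fubini's theorem have the following consequence. For each $0<\alpha<1$, there is a set of Prisoner's Dilemmas of positive measure in which learning converges globally at low and at high intensity of choice, and is observably chaotic for a set of intermediate intensities of positive measure.

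## 6 Conclusion

For deterministic EWA with partial memory loss, a ranking of the payoffs excludes observable chaos if and only if it forces positive coordination. A cycle of best responses is not needed. With unequal stakes, a very rare deviation by one player can drive large and irregular changes in the behaviour of the other.

The results have two limitations. First, they concern the deterministic model, in which a player responds to moves of very small probability. They do not cover learning from single sampled moves. Second, we give no lower bound on the measure of the chaotic games, and the strange attractors we construct are thin. The large-scale randomness of Proposition 4 is proved for typical orbits over any fixed number of bursts, and for special orbits over all time. Whether typical orbits sustain it forever, for most large $L$, remains open.

## 7 Bibliography

Benedicks, M. and Carleson, L. (1991) "The dynamics of the Hénon map," *Annals of Mathematics*, Vol. 133, pp. 73–169.

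Berger, P. (2019) "Abundance of non-uniformly hyperbolic Hénon-like endomorphisms," *Astérisque*, Vol. 410; arXiv:0903.1473.

Bielawski, J., Chotibut, T., Falniowski, F., Misiurewicz, M., and Piliouras, G. (2022) "Unpredictable dynamics in congestion games: memory loss can prevent chaos," arXiv:2201.10992.

Camerer, C. and Ho, T. (1999) "Experience-weighted attraction learning in normal form games," *Econometrica*, Vol. 67, pp. 827–874.

Cheung, Y. K. and Piliouras, G. (2019) "Vortices instead of equilibria in minmax optimization," arXiv:1905.08396.

Cheung, Y. K. and Tao, Y. (2020) "Chaos of learning beyond zero-sum and coordination via game decompositions," arXiv:2008.00540.

Engel, E. (1992) *A Road to Randomness in Physical Systems*: Springer.

Hofbauer, J. and Sandholm, W. H. (2011) "Survival of dominated strategies under evolutionary dynamics," *Theoretical Economics*, Vol. 6, pp. 341–377.

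Kianercy, A. and Galstyan, A. (2012) "Dynamics of Boltzmann Q learning in two-player two-action games," *Physical Review E*, Vol. 85, 041145.

Milgrom, P. and Roberts, J. (1991) "Adaptive and sophisticated learning in normal form games," *Games and Economic Behavior*, Vol. 3, pp. 82–100.

Mora, L. and Viana, M. (1993) "Abundance of strange attractors," *Acta Mathematica*, Vol. 171, pp. 1–71.

Nachbar, J. H. (1990) "'Evolutionary' selection dynamics in games," *International Journal of Game Theory*, Vol. 19, pp. 59–89.

Palaiopanos, G., Panageas, I., and Piliouras, G. (2017) "Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos," *Advances in Neural Information Processing Systems*, Vol. 30.

Pangallo, M., Heinrich, T., and Farmer, J. D. (2019) "Best reply structure and equilibrium convergence in generic games," *Science Advances*, Vol. 5, eaat1328.

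Pangallo, M., Sanders, J., Galla, T., and Farmer, J. D. (2017) "A taxonomy of learning dynamics in 2 × 2 games," INET Oxford Working Paper 2017-06; arXiv:1701.09043.

Poláčik, P. and Tereščák, I. (1992) "Convergence to cycles as a typical asymptotic behavior in smooth strongly monotone discrete-time dynamical systems," *Archive for Rational Mechanics and Analysis*, Vol. 116, pp. 339–360.

Rapoport, A., Guyer, M. J., and Gordon, D. G. (1976) *The 2 × 2 Game*: University of Michigan Press.

Tsujii, M. (1991) "Regular points for ergodic Sinaĭ measures," *Transactions of the American Mathematical Society*, Vol. 328, pp. 747–766.

Wang, Q. and Young, L.-S. (2002) "From invariant curves to strange attractors," *Communications in Mathematical Physics*, Vol. 225, pp. 275–304.

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (i) For $j=1,2$, consider the interval with endpoints $\Pi^R_{1j}$ and $\Pi^R_{2j}$, which has length $|r_j|$. Row's ranking specifies the signs of $r_1,r_2$ and one of six relative positions of the two intervals: two disjoint, two overlapping and two nested. Only the nested positions constrain the lengths.

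If the signs differ (12 rankings, no dominant strategy), the sign of $A$ is determined. If they agree (12 rankings, a dominant strategy), it is determined only in the 4 nested cases. So $6+2$ rankings force $A>0$, and $6+2$ force $A<0$. The same holds for Column. Hence 128 pairs of rankings force $AC>0$: 72 with no dominant strategy, 48 with one and 8 with two.

Relabellings and the exchange of players generate a dihedral group of order 8. A non-trivial relabelling fixes no pair of rankings. Neither does an element of order 4, because its square is such a relabelling. The two remaining non-identity elements are conjugate to the exchange of players, which fixes the 24 symmetric pairs. Of these, 12 have no dominant strategy and force $AC>0$. The other 12 have two dominant strategies, and 4 of them force $AC>0$.

By Burnside's lemma, the numbers of ordinal games forcing $AC>0$ are

$$(72+24)/8=12,\qquad 48/8=6,\qquad (8+8)/8=2.$$

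The same count gives $72/8=9$ discoordination games, $288/8=36$ games with one dominant strategy, and $(144+24)/8=21$ with two. In the Prisoner's Dilemma each player's gains have the same sign and the intervals are disjoint, so no sign is forced.

(ii) The cone is open and contains a matrix with $AC\le0$, so it contains one with $AC<0$ and $BD\neq0$. The two relabellings send $(A,B,C,D)$ to $(-A,-B,-C,D)$ and $(-A,B,-C,-D)$, and the exchange sends it to $(C,D,A,B)$. We can therefore arrange that $A,B,D>0>C$, which is (1).

Now take any other gains satisfying (1) with the same signs. For each player, sliding the shorter interval along the longer one produces all five positions compatible with that order of lengths. One of them is the prescribed position. ∎

**Proof of Proposition 2.** Relabellings and the exchange of players conjugate $F$ by isometries, so they do not affect either claim.

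(i) Relabel so that $A,C\ge0$. By (3), $DF^n$ has non-negative entries. Use the sum of the absolute values of the entries as the matrix norm, and let $\mathbf 1=(1,1)$. Then

$$\int_0^T\|DF^n(z+t\mathbf 1)\|\,dt=\mathbf 1\cdot\big(F^n(z+T\mathbf 1)-F^n(z)\big).$$

For bounded $z$ and $T$, the right side is bounded uniformly in $n$. So the integral of $\|DF^n\|$ over any bounded region is bounded uniformly in $n$. It follows that $\sum_n n^{-2}\|DF^n(z)\|<\infty$ for almost every $z$, and for such $z$ we have $\chi(z)\le0$.

(ii) Label the game as in Proposition 1(ii). Consider the triples $(\rho,\tau,k)$ satisfying (4), with $\rho$ and $\tau$ having the signs prescribed for $r_2$ and $c_1$. They form a non-empty open set. For each triple, Proposition 3 gives a set of $L$ of positive measure for which (1) holds and learning is observably chaotic.

The exponent $\chi$ is jointly Borel in the state and the gains, so observable chaos is a Borel condition on the gains. The map $(\rho,\tau,k,L)\mapsto(r_1,r_2,c_1,c_2)$ in (6) is a diffeomorphism onto an open set. By Fubini's theorem, the observably chaotic gains that satisfy (1) and have the prescribed signs have positive measure in $\mathbb R^4$.

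The matrices with given gains form a four-dimensional affine space. By Proposition 1(ii), each of these spaces meets the cone in a non-empty relatively open set. A second application of Fubini's theorem completes the proof. ∎

## B Relaxation after a kick

Fix parameters satisfying (4). We allow $w$, $y$ and $L$ to be complex, so that derivative bounds will follow from Cauchy's estimates. Throughout, $|\operatorname{Im}L|\le1$ and $\Lambda=\operatorname{Re}L$ is large. Implied constants do not depend on $L$ or on time. The letter $\gamma$ denotes a positive constant, which may be decreased in later appendices.

Let $S(\phi)=\{y\neq0:|\arg y|<\phi\}$. For small $\phi_0$, the function $g$ is holomorphic on $S(\phi_0)$, with $|g|+|g'|=O(e^{-|y|/2})$. So $W$ is holomorphic there and satisfies (5), and

$$W(y)=O(e^{-|y|/2}),\qquad yW'(y)=O(1).\tag{9}$$

For fixed $\eta>0$ and large $\Lambda$, the formula for $J$ gives

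$$|J(w)|\le e^{\Lambda(|w|-\theta)}\qquad\text{whenever } |w|\le M-\eta.\tag{10}$$

Call a state $(w,y)$ *$\eta$-high* if

$$|w|\le M-\eta\qquad\text{and}\qquad \log|y|\ge\Lambda\big(\max\{|w|-\theta,0\}+\eta\big).$$

**Lemma B.1.** *For each $\eta>0$ there are $\phi,\gamma>0$ such that the following holds for large $\Lambda$. Let $(w_0,y_0)$ be $\eta$-high with $y_0\in S(\phi)$, and put $z_n=\lambda^ny_0$. For every $n\ge1$ with $|z_{n-1}|\ge1+\eta$, the orbit under (7) is defined up to time $n$, and*

$$|y_n/z_n-1|\le e^{-\gamma\Lambda}.\tag{11}$$

*If also $|z_n|\le2$, then $w_n-W(y_n)=O(e^{-\gamma\Lambda})$.*

*Proof.* Since $W(1+\eta)<\theta$, (9) lets us choose $0<\eta_1<\eta/2$ and $0<\phi<\phi_0/2$ such that

$$|W(z)|\le\theta-3\eta_1\qquad\text{for } z\in S(\phi),\ |z|\ge1+\eta.$$

Put $\gamma=\eta_1/2$, and choose $m_0$ with $\lambda^{m_0}M\le\eta_1$.

Suppose that (11) holds at times $0,\dots,n$ and that $|z_n|\ge1+\eta$. For $m\le n+1$, equations (5) and (7) give

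$$w_m-W(z_m)=\lambda^m\big(w_0-W(z_0)\big)+\sum_{j<m}\lambda^{m-1-j}\big(g(y_j)-g(z_j)\big).$$

Since $yg'(y)$ is bounded and $|z_0|\ge e^{\eta\Lambda}$, it follows that

$$w_m=W(z_m)+\lambda^mw_0+O(e^{-\gamma\Lambda}).\tag{12}$$

We now bound the kicks at times $m\le n$, using (10) and (12).

- If $m<m_0$, then $W(z_m)=o(1)$, so $|w_m|\le|w_0|+\eta/2$. Since the initial state is $\eta$-high, $|J(w_m)|\le e^{-\eta_1\Lambda}|y_0|$.
- If $m\ge m_0$, then $|w_m|\le\theta-\eta_1$, so $|J(w_m)|\le e^{-\eta_1\Lambda}$.

Therefore

$$\Big|\frac{y_{n+1}}{z_{n+1}}-1\Big|\le\sum_{m=0}^n\frac{|J(w_m)|}{|z_{m+1}|}\le\Big(m_0\lambda^{-m_0}+\frac1{\alpha\lambda}\Big)e^{-\eta_1\Lambda}\le e^{-\gamma\Lambda}.$$

This proves (11) by induction. If $|z_n|\le2$, then $\lambda^n\le2e^{-\eta\Lambda}$, and the last claim follows from (9), (11) and (12). ∎

## C Proof of Proposition 3

We use two published results.

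**Berger (2019, Theorem 0.1, with Definitions 0.3–0.5).** There is $b>0$ with the following property. If $E:\mathbb R^3\to\mathbb R^2$ has $C^2$ norm less than $b$, then for a set of $a\ge-2$ of positive measure, the map $(x,v)\mapsto(x^2+a,0)+E(x,v,a)$ has an ergodic hyperbolic SRB measure, with a positive exponent.

**Tsujii (1991).** Let a smooth diffeomorphism of a compact manifold have an ergodic SRB measure with no zero Lyapunov exponent. Then the points that are generic for this measure and have the same exponents form a set of positive Lebesgue measure.

**Step 1: the fold.** Define the positive constants

$$b_1=-\lambda^2W'(\lambda^2),\qquad b_2=-kg'(\lambda),\qquad b_3=-W'(1),\qquad H=W(\lambda^2)-\theta,$$

and let

$$\Phi(\zeta,\varepsilon)=-b_1\zeta+\lambda^2\varepsilon-b_2e^{\varepsilon-b_3\zeta}.$$

On the real line, $\Phi(\cdot,0)$ is strictly concave and has a unique critical point $\zeta_*$. Its second derivative there is $-2\omega$, where $\omega=b_1b_3/2$.

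Use coordinates $(\zeta,\varepsilon)$ defined by

$$y_0=1+\zeta/L,\qquad w_0=W(y_0)+\varepsilon/L,\tag{13}$$

on the complex domain $|\zeta-\zeta_*|<1$, $|\varepsilon|<1$, $|\operatorname{Im}L|<1$. From (5) and (7),

$$\begin{aligned}
y_1&=\lambda y_0+(k/L)e^{\varepsilon-b_3\zeta}+O(\Lambda^{-2}),\\
w_1&=W(\lambda y_0)+\lambda\varepsilon/L,\\
w_2&=W(\lambda^2y_0)+\lambda^2\varepsilon/L+g(y_1)-g(\lambda y_0)\\
&=W(\lambda^2)+\Phi(\zeta,\varepsilon)/L+O(\Lambda^{-2}).
\end{aligned}$$

Since $\theta<W(\lambda)<W(\lambda^2)<M$,

$$y_3=J(w_2)+\lambda J(w_1)+\lambda^2y_1=J(w_2)\big(1+O(e^{-\gamma\Lambda})\big).$$

So $y_3$ has a holomorphic logarithm, real for real arguments, of the form

$$\Psi(\zeta,\varepsilon,L)=LH+\log(k/L)+\Phi(\zeta,\varepsilon)+O(\Lambda^{-1}).\tag{14}$$

By Cauchy's estimates, the derivatives of the remainder up to third order are also $O(\Lambda^{-1})$ where $|\zeta-\zeta_*|$, $|\varepsilon|$ and $|\operatorname{Im}L|$ are at most $1/2$.

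**Step 2: making the fold return to itself.** For large real $L$, the function $\Psi(\cdot,0,L)$ has a unique real critical point $\zeta(L)$ near $\zeta_*$. It is continuous in $L$ and equals $\zeta_*+O(1/L)$. The function

$$V(L)=\Psi(\zeta(L),0,L)-\log\big(1+\zeta(L)/L\big)$$

is continuous and tends to infinity. For each large integer $n$, choose $L_n$ with $V(L_n)=n\ell$, and put $\zeta_n=\zeta(L_n)$. Then $L_n\to\infty$.

Rescale by

$$\zeta=\zeta_n-\frac{x}{\omega L_n},\qquad \varepsilon=\frac{v}{L_n^3},\qquad L=L_n-\frac{a}{\omega HL_n^2},\tag{15}$$

with complex $|x|,|v|,|a|\le5$. Taylor expansion of (14) gives

$$\Psi-n\ell=\log\Big(1+\frac{\zeta_n}{L_n}\Big)-\frac{x^2+a}{\omega L_n^2}+O(L_n^{-3}).\tag{16}$$

We check that Lemma B.1 applies from time 3. We have

$$L(w_1-\theta)=L(W(\lambda)-\theta)+\lambda W'(\lambda)\zeta+\lambda\varepsilon+O(1/L_n),$$

whose imaginary part is $O(1/L_n)$. So $y_2$ is exponentially large and $\arg y_2=o(1)$. Hence $w_3=\lambda W(\lambda^2)+o(1)$. Also $\log|y_3|=H\Lambda+O(\log\Lambda)$, and $\arg y_3=o(1)$ by (16). Because

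$$H-\max\{\lambda W(\lambda^2)-\theta,0\}=\min\{\alpha W(\lambda^2),H\}>0,$$

the state $(w_3,y_3)$ is $\eta$-high for some fixed $\eta<1/\lambda-1$. Finally, (16) gives $\lambda^ny_3=1+o(1)$.

The lemma now yields

$$y_{n+3}=1+\frac{\zeta_n}{L_n}-\frac{x^2+a}{\omega L_n^2}+O(L_n^{-3}),\qquad w_{n+3}-W(y_{n+3})=O(e^{-\gamma L_n}).$$

In the coordinates (13) and (15), this says that

$$F^{n+3}(x,v)=(x^2+a,\,0)+O(1/L_n).\tag{17}$$

The remainder is holomorphic in $(x,v,a)$. By Cauchy's estimates, it tends to zero in $C^2$ on $[-4,4]^3$.

**Step 3: the attractor.** Multiply the remainder in (17) by a fixed smooth cutoff that is supported in $(-4,4)^3$ and equals 1 on $[-3,3]^3$. For all large $n$, Berger's theorem gives the resulting map an ergodic hyperbolic SRB measure, for a set of $a\ge-2$ of positive measure.

For $a>1$ all orbits of this map escape to infinity, so these parameters lie in $[-2,1]$. Orbits with $|x|\ge5/2$ also escape, and $|v|<1$ after one step. The measure is therefore supported inside the region where the map equals $F^{n+3}$. The Jacobian determinant there is $O(1/L_n)$, so the second exponent is negative.

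Averaging this measure over $n+3$ iterates of $F$ gives an ergodic SRB measure for $F$ with one exponent of each sign. By (15), the corresponding values of $L$ form a set of positive measure near $L_n$, and $L_n\to\infty$.

Since $AC<0$, the map $F$ is an orientation-preserving diffeomorphism. Its restriction to a large trapping disc extends to a diffeomorphism of the sphere. By Tsujii's theorem, a set of points of positive area is generic for the measure and has a positive exponent. These points eventually enter the disc, where the extension equals $F$. Thus $\{\chi>0\}$ has positive area. ∎

## D Proof of Proposition 4

All variables are now real.

**Part (i).** A fixed point solves $\alpha w=g(y)$ and $\alpha y=J(w)$. There is exactly one, because $g$ is decreasing, $J$ is increasing, and both are bounded.

As $L\to\infty$, this point has $w\to\theta$. Indeed, if $w\ge\theta+\eta$ along a subsequence, then $y\to\infty$ and so $w\to0$. If $w\le\theta-\eta$, then $y\to0$ and so $w\to g(0)/\alpha>\theta$. Both are contradictions.

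Hence $y\to g^{-1}(\alpha\theta)>0$, and

$$J'(w)=\frac{L\alpha y}{1+e^{L(w-M)}}\to\infty.$$

The eigenvalues $\lambda\pm i\sqrt{|g'(y)|J'(w)}$ therefore have modulus greater than 1. An orbit converging to a repelling fixed point must land on it. Since $F$ is injective, only the fixed point itself does so.

**One burst.** For a state with $\lambda<y<1$, write $y=\lambda^s$. Call $s$ its *phase* and $u=w-W(y)$ its *offset*. Fix a small $\xi>0$, and let $\Sigma$ be the set of states with $s\in[\xi,1-\xi]$ and $|u|\le L^{-2}$. Constants below may depend on $\xi$.

*Descent.* Suppose that $(w_0,y_0)$ is $\eta$-high and that $\log y_0=\ell(n-s)$, with $n$ an integer and $s\in[\xi,1-\xi]$. Decrease $\eta$ so that $1+\eta\le\lambda^{-\xi}$. By Lemma B.1, $y_0>y_1>\dots>y_n$, and the state at time $n$ has phase $s+O(e^{-\gamma L})$ and offset $O(e^{-\gamma L})$.

*Ascent.* Suppose that $(w_0,y_0)\in\Sigma$. Then

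$$w_0=W(\lambda^s)+u,\qquad w_1=W(\lambda^{1+s})+\lambda u.$$

The differences $w_0-\theta$, $w_1-w_0$ and $M-w_1$ are bounded below by positive constants. So $y_1$ is exponentially large, $y_0<y_1<y_2$, and $y_2=J(w_1)(1+O(e^{-\gamma L}))$. That is,

$$\log y_2=Lh(s)+\log(k/L)+O\big(L|u|+e^{-\gamma L}\big).\tag{18}$$

Moreover $w_2=\lambda w_1+o(1)$, so

$$h(s)-\max\{w_2-\theta,0\}\ge\min\{\alpha\theta,h(0)\}-o(1).$$

Thus $(w_2,y_2)$ is $\eta$-high for a fixed $\eta>0$.

Along an orbit that alternates between descents ending in $\Sigma$ and ascents, the peaks are exactly the ends of the descents.

**Part (ii).** Suppose first that $(X_0,Y_0)$ lies in a fixed compact set. Then

$$\log y_1=\log\big(K\sigma(-X_0)\big)+O(e^{-\gamma L}),\qquad w_1=M-\rho-\sigma(Y_0)+O(1/L).$$

So $0<w_1\le M-\rho/2$. Since $\log K=L(M-\theta)+O(\log L)$, the state at time 1 is $\eta$-high for a fixed $\eta$.

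With braces denoting the fractional part, define

$$\hat s_1=\Big\{-\frac{\log(K\sigma(-X_0))}{\ell}\Big\},\qquad \hat s_{j+1}=T_L(\hat s_j),\qquad T_L(s)=\Big\{-\frac{Lh(s)+\log(k/L)}{\ell}\Big\}.$$

Suppose also that $\hat s_1,\dots,\hat s_{m+1}\in[2\xi,1-2\xi]$, and apply descent and ascent in turn. By (18), each burst multiplies the error in the phase by $O(L)$ and adds an exponentially small term. By induction, for $j\le m+1$ the $j$th peak lies in $\Sigma$, its offset is exponentially small, and its phase is exponentially close to $\hat s_j$. Consequently

$$P_j=g(\lambda^{\hat s_j})+o(1),\qquad N_j/L=h(\hat s_j)/\ell+o(1)\qquad (j\le m).\tag{19}$$

It remains to find the law of the $\hat s_j$. Let $\mathcal P_L$ be the operator on $L^1[0,1]$ that pushes densities forward under $T_L$. It has norm 1. Since $h'>0$, the map $h/\ell$ pushes any $f\in L^1[0,1]$ forward to some $q\in L^1(\mathbb R)$, and

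$$\mathcal P_Lf(s)=\frac1L\sum_{i\in\mathbb Z}q\Big(\frac{i-s-\ell^{-1}\log(k/L)}{L}\Big).$$

For continuous compactly supported $q$, the right side is a Riemann sum and tends uniformly to $\int q$. The right side is also an $L^1$ contraction in $q$. By approximation, $\mathcal P_Lf\to\int f$ in $L^1$ for every $f$, and the convergence is uniform on compact subsets of $L^1$.

The density $\psi_L$ of $\hat s_1$ is a rotation of one fixed density on the circle, so the $\psi_L$ lie in a compact subset of $L^1$. For bounded measurable $f_2,\dots,f_{m+1}$, it follows that

$$\mathbb E\prod_{j=2}^{m+1}f_j(\hat s_j)=\int f_{m+1}\,\mathcal P_L\big(f_m\cdots\mathcal P_L(f_2\,\mathcal P_L\psi_L)\big)\ \longrightarrow\ \prod_{j=2}^{m+1}\int f_j .$$

So $\hat s_2,\dots,\hat s_{m+1}$ become independent and uniform.

The $\psi_L$ are also uniformly integrable. By taking the compact set large and $\xi$ small, we can therefore make the conditions for (19) hold with probability arbitrarily close to 1 for large $L$. This proves (ii).

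**Part (iii).** Identify the given intervals with intervals of phases through the map $s\mapsto g(\lambda^s)$, and choose $\xi$ so that they all lie in $[2\xi,1-2\xi]$. A *crossing* of an interval $I$ is a path in $\Sigma$ whose phase stays in $I$ and joins its endpoints.

Along a crossing, $\log y_2$ is continuous, and by (18) it changes by an amount of order $L$. So for large $L$ there are an integer $n$ and a subpath on which $n-\ell^{-1}\log y_2$ stays in $[\xi,1-\xi]$ and joins its endpoints. By the descent estimate, the image of this subpath under $F^{n+2}$ contains a crossing of each of the given intervals. For the points mapped into such a crossing, $n+2$ is the time of the next peak.

Start from a crossing of $I_1$ with zero offset, and successively select crossings of $I_1,I_2,\dots$ in its images. This gives nested non-empty compact subpaths of the initial path. Any point in their intersection has the required peaks. ∎

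## E Proof of Proposition 5

The convex set $Q=\{X\ge2\beta B/\alpha,\ Y\ge0\}$ is forward invariant under (2). Every orbit enters it, because $\liminf Y_t\ge\beta c_1/\alpha>0$, and hence $\liminf X_t>2\beta B/\alpha$.

On $Q$, the off-diagonal entries of (3) are bounded in absolute value by

$$m_1=\beta A,\qquad m_2=4\beta|C|e^{-2\beta B/\alpha}.$$

In the norm $\max\{\sqrt{m_2}\,|X|,\sqrt{m_1}\,|Y|\}$, the Lipschitz constant of $F$ on $Q$ is at most $\lambda+\sqrt{m_1m_2}$. Condition (8) says that $m_1m_2<\alpha^2$, so $F$ is a contraction on $Q$.

The left side of (8) tends to zero as $\beta\to0$ and as $\beta\to\infty$. With $t=2\beta A/\alpha$, and using $B>A$, it equals

$$\frac{|C|}{A}\,t^2e^{-tB/A}<\frac{|C|}{A}\,t^2e^{-t}\le\frac{4|C|}{e^2A}.$$

This proves the last claim. ∎
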